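# The Memory Cost of Jumps in On-Line Wavelet Identification of Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A piecewise smooth nonlinearity in a Hammerstein system is recovered on-line from $k$ measurements by an algorithm retaining only $S$ bits. The input is white, with a density bounded above and away from zero, the noise has finite variance and short memory, and the parameters of the function class are known. For any fixed number of jumps, the minimax mean integrated squared error is determined up to constant factors for all $k$, $S$ and minimal distances between jumps. A wavelet algorithm attains it. In particular, with two or more arbitrarily placed jumps and a Hölder exponent $\nu>1$ between them, the off-line rate $k^{-2\nu/(2\nu+1)}$ is attainable if and only if $S$ is at least of order $k^{(2\nu-1)/(2\nu+1)}$. This is polynomially more than the model itself occupies.**

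***Index Terms*—Hammerstein system, discontinuous nonlinearity, limited memory, minimax rate, multiwavelets, on-line identification.**

## I. Introduction

Polynomial models of Hammerstein nonlinearities are inaccurate near jumps. Śliwiński, Rozenblit, Marcellin and Klempous [1] corrected such models on-line with an additive wavelet module. Their main result [1, Th. 2] bounds the error by $\mathcal O(k^{-2\gamma/(2\gamma+1)})$, where $\gamma=\min\{\nu,1/2\}$ if jumps are present. The guaranteed rate is then at best $k^{-1/2}$, and all measurements have to be stored [1, Remark 4].

In off-line regression, jumps need not slow down nonlinear wavelet estimates; see [2], [3]. On-line estimates of *smooth* regression functions with nearly minimal memory are given in [4], [5]; see also [6] for a semi-recursive Hammerstein scheme. These results do not tell how accurately a *discontinuous* nonlinearity can be recovered with a given memory. Under the assumptions of Section II, we answer this question by

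- an algorithm which improves the rate $k^{-1/2}$ to $k^{-2\nu/(2\nu+1)}$ for $\nu>1/2$ with $o(k)$ bits, and which can also be run with less memory;
- a lower bound, valid for all on-line algorithms, which matches its error up to a constant factor.

Our main finding is that $J\ge2$ jumps, at least $\Delta$ apart, contribute an error of order
$$\frac{J\log_2(2+kS\Delta^2)}{\sqrt{kS}+kS\Delta}.$$
The number $J$ may be fixed or grow within the range of Corollary 1.

The algorithm combines multiwavelets [7], local least squares [8], and elimination rounds known from best-arm identification [9], [10]. The lower bound builds on the information arguments for the streaming *needle* problem [11], [12] and *coin* problem [13]. Our Lemma 4 captures both effects in one inequality. Related memory bounds for sparse linear regression and for mean estimation are in [14], [15].

## II. Assumptions and Preliminaries

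The system is described by
$$y_l=\sum_{i\ge0}\lambda_i m(x_{l-i})+z_l=\mu(x_l)+\xi_l+z_l, \tag{1}$$
where
$$\mu=\lambda_0m+Em(x_0)\sum_{i\ge1}\lambda_i,\qquad \xi_l=\sum_{i\ge1}\lambda_i[m(x_{l-i})-Em(x_0)].$$
As in [1], the target is $\mu$ on $[0,1]$. We assume the following.

1) The input is i.i.d., with an unknown density satisfying $f_0\le f\le f_1$ on $[0,1]$, where $0<f_0\le1\le f_1$. The noise is independent of the input, zero-mean and second-order stationary, with variance at most $\sigma^2$.
2) We have $|\mu|\le L$ on $[0,1]$. At most $J$ *break points*, any two at least $\Delta$ apart, cut $[0,1]$ into intervals closed on the left. On each of them, $\mu$ has $\lceil\nu\rceil-1$ derivatives, and the last is Hölder with exponent $\nu-\lceil\nu\rceil+1$ and constant $L$. Here $\nu>0$, $0\le\Delta\le1/J$ for $J\ge2$, and $\Delta=1$ for $J\le1$.
3) The unknown impulse response satisfies $\sqrt{\operatorname{var}m(x_0)}\sum_{i\ge1}|\lambda_i|\le L$.
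4) The pairs $(x_l,y_l)$, $l=1,\dots,k$, $k\ge2$, arrive one at a time.
5) A polynomial pre-model $\tilde\mu_p$ of degree less than $p$ is given. Increasing $p$ if necessary, we take $p\ge\nu$.

We write $\ell=\lceil\log_2k\rceil$ and $\bar z_n=n^{-1}\sum_{l=1}^nz_l$. Positive constants $c,C$, and those implied by $\mathcal O$ and $\asymp$, depend only on $\nu,p,L,f_0,f_1,\sigma$ unless stated otherwise.

*Remark 1:* The upper bound on $f$ is not assumed in [1]. Our algorithm also uses $L,f_0,f_1,J,\Delta$, in addition to $\nu$. The choice $\Delta=0$ imposes no separation.

### A. On-Line Algorithms

An algorithm with memory $S$ has a state $M_l\in\{0,1\}^S$, with $M_0$ fixed and
$$M_l=\Phi_l(M_{l-1},x_l,y_l).$$
Its estimate $\hat\mu$ is a function of $M_k$. The measurable maps $\Phi_l$ are arbitrary, so only what is retained between measurements is counted. The error is $\mathrm{MISE}\,\hat\mu=E\int_0^1(\hat\mu-\mu)^2$.

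### B. Details and Contrasts

A *cell* of scale $j$ is an interval $I=[n2^{-j},(n+1)2^{-j})\subset[0,1)$. We use two pairs of reference intervals:

- the halves $[0,\frac12)$ and $[\frac12,1)$;
- the neighbours $[-1,0)$ and $[1,2)$.

For either pair, consider the functions which are polynomials of degree less than $p$ on each interval and vanish elsewhere. Let $\phi$ be a column vector of $2p$ orthonormal functions spanning this space. Its first $p$ entries are chosen to span the functions given by a single polynomial. Put $\phi_I(x)=\phi(2^jx-n)$ and
$$G_I=2^j\!\int\phi_I\phi_I^Tf,\qquad b_I=2^j\!\int\mu\phi_If,\qquad \theta_I=A(G_I)b_I,$$
where
$$A(G)=G^{-1}-\operatorname{diag}(G_{11}^{-1},0)$$
and $G_{11}$ is the leading $p\times p$ block.

For the halves, $\theta_I$ is the *detail* $\beta_I$. For the neighbours, it is the *contrast* $\gamma_I$. For the two end cells of each scale, the contrast and its estimate are defined as zero.

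The matrix $G_I$ lies in the convex set $\mathcal G$ of symmetric matrices with spectrum in $[f_0,f_1]$, on which $A$ is bounded and Lipschitz. The vector $A(G)Gv$ has the same last $p$ coordinates as $v$, and it vanishes if these are zero. Hence
$$|\theta_I|\le C\inf_{\deg u<p}\ \sup_{\{\phi_I\ne0\}}|\mu-u|. \tag{2}$$
By Taylor's formula there is a constant $B$, determined by $\nu,p,L,f_0,f_1$, such that $|\theta_I|\le B$ always, and
$$|\theta_I|\le B2^{-j\nu} \tag{3}$$
except for at most $J$ details and $3J$ contrasts per scale. A detail can violate (3) only if its cell contains a break point.

Let $\Pi_j$ be the $L^2(f)$-projection onto functions which are polynomials of degree less than $p$ on the cells of scale $j$. With the halves, $\beta_I^T\phi_I$ is the restriction of $\Pi_{j+1}\mu-\Pi_j\mu$ to $I$. Thus, in $L^2[0,1]$,
$$\mu=\beta_0^T\phi+\sum_{j\ge1}\ \sum_{I\text{ of scale }j}\beta_I^T\phi_I, \tag{4}$$
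where $\beta_0=G_{[0,1)}^{-1}b_{[0,1)}$. We choose $B$ so that also $|\beta_0|\le B$.

## III. Identification Algorithm

The algorithm is assembled from two operations.

*Probe.* A probe estimates $\theta_I$ from $T$ consecutive measurements. Let $N=T2^{-j}$. If $N<1$, it returns zero. Otherwise:

1. The entries of $y_l\phi_I(x_l)$ and $\phi_I(x_l)\phi_I(x_l)^T$ are rounded towards zero to multiples of $1/N$ and added to accumulators. If an accumulator leaves $[-N^2,N^2]$, the probe returns zero.
2. The sums are divided by $N$, and the matrix is projected onto $\mathcal G$ in the Frobenius norm. This gives $\hat b$ and $\hat G$.
3. The result $\hat\theta_I$ is the projection of $A(\hat G)\hat b$ onto the ball of radius $B$.

A probe occupies $\mathcal O(\log(2+N))$ bits.

*Heat.* In a heat, candidate cells of one scale are probed simultaneously. A prescribed number of them with the largest $|\hat\theta_I|$ win, and the others are eliminated. Ties are broken by position.

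The parameters are as follows, with $1/0=\infty$ and $C_1$ a sufficiently large constant:

- $s$ is the largest power of two not exceeding $\min\{S/C_1,k\}$;
- $D=2^K$ is the largest power of two not exceeding $\min\{k^{1/(2\nu+1)},\,s,\,(ks/\ell)^{1/(2\nu+2)}\}$;
- $H$ is the least integer with $2^H\ge\min\{\sqrt{ks},\max\{D,2/\Delta\}\}$;
- $w=ks/4^H$ and $\chi=\log_2(2+w)$, and $s'$ is the largest integer power of two not exceeding $s/\chi$;
- $Q$ is the least power of two with $Q\ge48J$.

Note that $K\le\ell$, $1\le H\le\ell$ and $w\ge1/4$. Steps 1 and 2 run in parallel with the rest. Steps 3–5 are omitted if $J=0$.

*Step 1 (root).* Estimate $\beta_0$ by a probe over all $k$ measurements, with $\hat G^{-1}$ in place of $A(\hat G)$.

*Step 2 (scan).* Split the cells of scales $1\le j<K$ into as few batches of at most $\lceil s/\ell\rceil$ cells as possible. Probe their details batch after batch, sharing the $k$ measurements equally. Project each result onto the ball of radius $B2^{-j\nu}$, round its coordinates to multiples of $2^{-K\nu-(K-j)/2}$, and store it as $\check\beta_I$. For $j\ge K$ put $\check\beta_I=0$.

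*Step 3 (tournaments; first quarter of the data).* For every scale $1\le j\le H$, in parallel, run a tournament on details. Its stages are $r=0,1,\dots$, as long as $n_r=2^j8^{-r}\ge Q$. With $a=r+\lfloor(H-j)/3\rfloor$, put
$$q_r=\min\{n_r,\max\{Q,s'2^{-a}\}\},\qquad T_r=\Big\lfloor\frac1{12}\min\Big\{\frac{2^aks'}{2^H},\frac k\ell\Big\}\Big\rfloor .$$
At stage $r$, cut $[0,1)$ into $n_r/q_r$ equal blocks. The $q_r$ surviving cells of each block play a heat of length $T_r$ with $q_r/8$ winners. Heats are played one at a time, depth first: a heat starts as soon as those of its sub-blocks have finished. The final survivors, fewer than $Q$, form the list $\mathcal L_j$.

*Step 4 (tracking; only if $2^H<\sqrt{ks}$).* During the first quarter, run also a tournament on *contrasts* at scale $H$. Its survivors and the two end cells form a list $\mathcal T_H$. During the second quarter, for $j=H+1,\dots,\ell$ in turn, the halves of the cells in $\mathcal T_{j-1}$ play a heat on contrasts. It has length $\lfloor k/(4\ell)\rfloor$ and $Q$ winners (all win if there are fewer). The winners and the two end cells form $\mathcal T_j=\mathcal L_j$.

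Lists $\mathcal L_j$ not defined above are empty.

*Step 5 (final probes; second half).* Probe the details of all cells in all lists $\mathcal L_j$.

The estimate $\hat\mu$ is the series (4) with the result of Step 1 for $\beta_0$, the results of Step 5 for listed cells, and $\check\beta_I$ for the others. For $k$ below a fixed constant we simply take $\hat\mu=0$.

*Remark 2:* The amendment of the pre-model is $\hat\mu-\tilde\mu_p$. It differs from $\hat\mu$ only in the first $p$ root coefficients, so the pre-model stays untouched, as in [1].

## IV. Algorithm Properties

The accuracy is governed by
$$\rho(k,S)=k^{-\frac{2\nu}{2\nu+1}}+S^{-2\nu}+\Big(\frac{\ell}{kS}\Big)^{\frac{\nu}{\nu+1}}+\frac{J\log_2(2+kS\Delta^2)}{\sqrt{kS}+kS\Delta}. \tag{5}$$
The first three terms belong to the smooth part of $\mu$. They are the classical rate [16], the cost of storing the model, and the cost of accumulating sums, whose logarithm is that of the coin problem [13]. The last term is the cost of jumps.

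### A. Convergence Rate

**Theorem 1:** *Let Assumptions 1–5 hold and let $S\ge C_1(J+1)\ell^3$. Then the algorithm uses at most $S$ bits, and*
$$\mathrm{MISE}\,\hat\mu\le C\Big[\rho(k,S)+\frac{J\ell^4}{k}+E\bar z_k^2\Big].$$

*Proof:* See Appendix A. ∎

The noise may be arbitrarily correlated. Its correlation enters only through $E\bar z_k^2$, which is of order at most $1/k$ for summable covariances.

### B. Optimality

**Theorem 2:** *Let the system be static ($\lambda_0=1$, $\lambda_i=0$ for $i\ge1$), the input uniform on $[0,1]$, and the noise i.i.d. logistic with variance $\sigma^2>0$. For all $k\ge2$, $S\ge1$ and admissible $J,\Delta$, and for every algorithm with memory $S$, possibly randomized, some $\mu$ satisfying Assumption 2 has*
$$\mathrm{MISE}\,\hat\mu\ge c\min\{1,\rho(k,S)\}.$$

*Proof:* See Appendix B. ∎

Let $R(k,S)$ be the minimax error of algorithms with memory $S$ over all systems satisfying Assumptions 1–5 and the short-memory condition $E\bar z_n^2\le\sigma^2/n$, $n\ge1$.

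**Corollary 1:** *We have $R(k,S)\asymp\rho(k,S)$, uniformly in $\Delta$,*

*(i) uniformly in $J$, provided that $J\ell^4\le k^{1/(2\nu+1)}$ and $S\ge C_1(J+1)\ell^3$;*

*(ii) for every fixed $J$ and all $k\ge2$, $S\ge1$, with constants depending also on $J$.*

*Proof:* The last term of (5) is at most $CJ/\sqrt{kS}$. Hence $\rho$ is bounded in both cases, and Theorem 2 gives the lower bound. Theorem 1 gives the upper bound whenever $S\ge C_1(J+1)\ell^3$.

It remains to treat smaller $S$ in (ii). If $S$ is below a constant depending on $J$, use $\hat\mu=0$. Otherwise $k\ge k_1=\lceil S^{4\nu+2}\rceil$, and Theorem 1 applies to the first $k_1$ measurements. It gives an error of order at most $S^{-2\nu}$. ∎

For fixed $J\ge2$, we obtain the following consequences.

- For $\Delta=0$, the least memory yielding the rate $k^{-2\nu/(2\nu+1)}$ is of order $k^{1/(2\nu+1)}\log k+k^{(2\nu-1)/(2\nu+1)}$. The jumps dominate exactly when $\nu>1$.
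- For $\nu>1$, this rate is attainable with the same order of memory as in the smooth case if and only if $\Delta$ is at least of order $k^{-2/(2\nu+1)}$.

A single jump never changes the order of $R(k,S)$.

*Remark 3:* The lower bound concerns the worst case over the class. We do not claim that (5) is the exact order for each individual noise law or impulse response.

## V. Illustration

For $\nu=2$ and $J=2$, the algorithm of [1] stores $k$ measurement pairs and guarantees the rate $k^{-1/2}$. Corollary 1 gives the following exact orders.

| Distance between jumps | Bits needed for the rate $k^{-4/5}$ | Minimax error with $k^{1/5}\log k$ bits |
|---|---|---|
| $\Delta\ge k^{-2/5}$ | $k^{1/5}\log k$ | $k^{-4/5}$ |
| $\Delta=k^{-1/2}$ | $k^{3/10}\log k$ | $k^{-7/10}$ |
| $\Delta=0$ | $k^{3/5}$ | $k^{-3/5}(\log k)^{-1/2}$ |

## VI. Conclusion

We have determined, up to constants, the minimax trade-off between memory and accuracy for piecewise smooth Hammerstein nonlinearities with known class parameters. Two close jumps form a narrow pulse, which is cheap to store but expensive to find. The tournaments find such pulses with the least possible order of memory. Adaptation to unknown $\nu$, $J$ and $\Delta$ is not treated here.

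## Appendix A: Proof of Theorem 1

We may assume that $k$ exceeds a large constant. Let $\mathcal F_t$ be generated by the whole noise sequence and by $x_l$, $l\le t$. Then $\xi_l+z_l$ is $\mathcal F_{l-1}$-measurable, while $x_l$ is independent of $\mathcal F_{l-1}$.

**Lemma 1:** *A probe over a deterministic window $(t,t+T]$ of an $\mathcal F_t$-measurable cell $I$ of scale $j$ satisfies*
$$2^{-j}E|\hat\theta_I-\theta_I|^2\le C/T.$$
*Also, $E|\hat\beta_0-\beta_0|^2\le C(1/k+E\bar z_k^2)$.*

*Proof:* The first claim is that the mean squared error is at most $C/N$. This is trivial for $N<1$, so let $N\ge1$.

An overflow requires $C\sum_l(1+|y_l|)\mathbf 1\{\phi_I(x_l)\ne0\}>N^2$. The left side has mean at most $CN$, so an overflow has probability at most $C/N$. On this event the error is at most $B$. It therefore suffices to consider accumulators of unlimited range.

Given $\mathcal F_t$, the number of inputs in the support of $\phi_I$ has second moment at most $CN^2$. Thus rounding changes the normalized sums by at most $C/N^2$ in conditional mean square. Write $G=G_I$, $b=b_I$. Independence of the inputs gives
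$$E[\|\hat G-G\|^2\mid\mathcal F_t]\le C/N. \tag{6}$$

Let $e$ be the coefficient vector of the constant $1$, so that $A(G)Ge=0$. We have
$$E[y_l\phi_I(x_l)\mid\mathcal F_{l-1}]=2^{-j}\big(b+(\xi_l+z_l)Ge\big),\qquad E|y_l\phi_I(x_l)|^2\le C2^{-j}.$$
By Assumption 3 and Minkowski's inequality, the average of $\xi_l$ over the window has second moment at most $L^2/T$. Orthogonality of martingale differences now yields
$$\hat b=b+\bar zGe+\eta,\qquad E|\eta|^2\le C/N,$$
where $\bar z$ is the average noise in the window. Hence
$$A(\hat G)\hat b-\theta_I=A(\hat G)\eta+[A(\hat G)-A(G)](b+\bar zGe).$$
The variable $\bar z$ is $\mathcal F_t$-measurable and $E\bar z^2\le\sigma^2$. So (6) bounds the mean square of this expression by $C/N$. The final projection does not increase the error.

For the root, use instead $\hat G^{-1}\hat b-\beta_0=\hat G^{-1}(\hat b-b)+(\hat G^{-1}-G^{-1})b$. ∎

**Lemma 2:** *Consider a heat over a deterministic window $(t,t+T]$, with $q\ge6J$ winners and an $\mathcal F_t$-measurable list of at most $8q$ candidates. For every fixed cell $I$ of its scale $j$,*
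$$2^{-j}(|\theta_I|-B2^{-j\nu})_+^2\;P(I\text{ is eliminated in this heat})\le C/T.$$

*Proof:* Write $e_I=|\hat\theta_I-\theta_I|$. At least $q-3J\ge q/2$ winners $I'$ satisfy (3). If $I$ is eliminated, each of them gives $|\theta_I|\le B2^{-j\nu}+e_{I'}+e_I$. On this event, therefore,
$$(|\theta_I|-B2^{-j\nu})_+^2\le2e_I^2+\frac4q\sum_{\text{candidates }I'}e_{I'}^2 .$$
Take expectations and apply Lemma 1. ∎

**Lemma 3:** *Let a cell $I$ of scale $j$, not an end cell, contain a break point, and let $2^{-j}\le\Delta/2$. Then $|\beta_{I'}|\le C(|\gamma_I|+2^{-j\nu})$ for every cell $I'\subseteq I$.*

*Proof:* The union of $I$ and its two neighbours contains no other break point. On its two sides of the break, $\mu$ is within $C2^{-j\nu}$ of polynomials $u_-$ and $u_+$ of degree less than $p$.

Let $v^T\phi_I$ equal $u_-$ on the left neighbour and $u_+$ on the right one. Then $\gamma_I=A(G_I)G_Iv+\mathcal O(2^{-j\nu})$. So the last $p$ coordinates of $v$ have norm at most $|\gamma_I|+C2^{-j\nu}$.

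After rescaling $I$ to $[0,1)$, these coordinates are a fixed injective linear function of $u_+-u_-$. By equivalence of norms, $\sup_I|u_+-u_-|\le C(|\gamma_I|+2^{-j\nu})$. The same bound then holds for $\sup_I|\mu-u_-|$, and (2) completes the proof. ∎

*Schedule.* The numbers $n_r/q_r$ are non-increasing powers of two, and $q_r$ is non-increasing. Thus each block of stage $r\ge1$ consists of at most eight blocks of stage $r-1$, whose winners number exactly $q_r$. The last stage has fewer than eight blocks. All windows are deterministic.

Since $n_r\le2^{H-3a}$, we have $n_r/q_r\le\max\{1,2^{H-2a}/s'\}$. There are at most $\ell$ stages, so a tournament lasts at most
$$\frac1{12}\sum_r\Big(\frac k\ell+k2^{-a}\Big)\le\frac k4 .$$
Moreover, $ks'/2^H\ge\sqrt{ksw}/(2\chi)\ge c\sqrt k$. Thus rounding changes $T_r$ by at most a constant factor, and
$$\sum_r\frac1{T_r}\le C\Big(2^{-(H-j)/3}\,\frac{\chi2^H}{ks}+\frac{\ell^2}k\Big). \tag{7}$$

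*Memory.* A probe at stage $r$ has $N\le2^{a+H-j}w\le2^{4a+2}w$, so it takes $\mathcal O(a+\chi)$ bits. The winners of a heat are $q_r/8$ cells out of a block of $q_r8^r$. They can be encoded in
$$\Big\lceil\log_2\binom{q_r8^r}{q_r/8}\Big\rceil=\mathcal O(q_r(r+1))$$
bits. In the depth-first order, at most eight such sets per stage are held at a time.

At most $3(a+1)$ pairs $(j,r)$ share a value of $a$, and $a+\chi\le C\ell$. All tournaments together therefore occupy at most
$$C\sum_{j,r}(Q+s'2^{-a})(a+\chi)\le C(J\ell^3+s)$$
bits.

The scan needs $\mathcal O(s+\ell)$ bits for its probes and $\mathcal O(\sum_{j<K}2^j(K-j))=\mathcal O(s)$ bits for its results. The root, the lists, the remaining probes and a clock take $\mathcal O((J+1)\ell^2)$ bits. The total is at most $C(s+(J+1)\ell^3)\le S$ if $C_1$ is large enough.

*Error of the scan.* Let $\beta_I^\circ$ be the projection of $\beta_I$ onto the ball of radius $B2^{-j\nu}$. Put $\epsilon_I=|\beta_I-\beta_I^\circ|=(|\beta_I|-B2^{-j\nu})_+$. From now on, sums over $I$ run over cells of scale $j$.

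The windows of the scan satisfy
$$D/T\le C\big(D/k+D^2\ell/(ks)\big)\le CD^{-2\nu}.$$
For $j<K$, Lemma 1 and the rounding rule bound the left side of (8) below by $C2^{j-K}D^{-2\nu}$. For $j\ge K$ it is at most $B^22^{-2j\nu}$. Thus
$$E\sum_I2^{-j}|\check\beta_I-\beta_I^\circ|^2\le C2^{-\min\{1,2\nu\}|j-K|}D^{-2\nu}. \tag{8}$$

*Error of the selection.* Put $\omega=J\chi2^H/(ks)+D^{-2\nu}$. We claim that, for $1\le j\le\ell$,
$$E\sum_{I\notin\mathcal L_j}2^{-j}\epsilon_I^2\le C\big(2^{-|j-H|/3}\omega+J\ell^2/k\big). \tag{9}$$
Only the at most $J$ cells containing break points contribute.

Let $j\le H$. At each stage, a given cell can be eliminated only in the heat of its own block. Lemma 2 and (7) then give (9).

Let $j>H$ and $2^H\ge\sqrt{ks}$. The sum is at most $JB^22^{-j}\le B^22^{H-j}J2^H/(ks)$, which gives (9).

Finally, let $j>H$ and $2^H<\sqrt{ks}$, so that $2^H\ge\max\{D,2/\Delta\}$. Fix a break point and let $I_i$ be its cell of scale $i$. If $I_j\notin\mathcal T_j$, take the least $i\in[H,j]$ with $I_i\notin\mathcal T_i$. Then $I_i$ is not an end cell, and it was eliminated in a heat on contrasts. By Lemma 3,
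$$2^{-j}\epsilon_{I_j}^2\le C2^{i-j}\big[2^{-i}(|\gamma_{I_i}|-B2^{-i\nu})_+^2+2^{-i(2\nu+1)}\big].$$
Multiply by the probability of this elimination and sum over $i$. Use Lemma 2, with (7) for $i=H$ and with $T=\lfloor k/(4\ell)\rfloor$ for $i>H$. The contribution of the break point is at most
$$C\Big[2^{H-j}\Big(\frac{\chi2^H}{ks}+2^{-H(2\nu+1)}\Big)+\frac{\ell^2}k\Big].$$
Since $J\le1/\Delta\le2^H$, we have $J2^{-H(2\nu+1)}\le D^{-2\nu}$. This proves (9).

For $j>\ell$, the left side of (9) is at most $JB^22^{-j}$.

*Total error.* By Lemma 1, the final probes contribute at most $CJ/k$ per scale. Different cells of one scale have disjoint supports, and $\|v^T\phi_I\|_2^2=2^{-j}|v|^2$. Applying Minkowski's inequality across scales, we obtain from (8) and (9)
$$\mathrm{MISE}\,\hat\mu\le C\big(\omega+J\ell^4/k+1/k+E\bar z_k^2\big).$$

It remains to bound $\omega$. The term $D^{-2\nu}$ has the order of the sum of the first three terms of $\rho(k,s)$. For the other term there are two cases.

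- If $D\le2/\Delta$, then $2^H\asymp\min\{\sqrt{ks},1/\Delta\}$ and $w\asymp1+ks\Delta^2$. So $J\chi2^H/(ks)$ has the order of the last term of $\rho(k,s)$.
- If $D>2/\Delta$, then $J\le D$ and $2^H\le2D$. So $J\chi2^H/(ks)\le CD^2\ell/(ks)\le CD^{-2\nu}$.

Thus $\omega\le C\rho(k,s)$. If $S\le C_1k$, then $s\asymp S$ and $\rho(k,s)\le C\rho(k,S)$. Otherwise $s>k/2$ and $\rho(k,s)\le C(k^{-2\nu/(2\nu+1)}+J/k)$. The theorem follows. ∎

## Appendix B: Proof of Theorem 2

We bound average errors under priors which do not depend on the algorithm. By conditioning on its random seed, we may assume the algorithm deterministic. The logistic density $g$ satisfies $|(\ln g)'|\le\kappa$, with $\kappa$ depending only on $\sigma$.

Cut $[0,1)$ into $d$ equal intervals $X_1,\dots,X_d$.

**Lemma 4:** *Let $\mu_i-\mu$ vanish outside $X_i$ and satisfy $|\mu_i-\mu|\le h\le1$, for $i=1,\dots,d$. Let $V_i$ be the total variation distance between the laws of $M_k$ under $\mu$ and under $\mu_i$. Then, for every real $n_0\in[1,1/h]$,*
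$$\sum_{i=1}^dV_i^2\le Ch^2\Big(\frac{kS}{d\log_2(2n_0)}+n_0\sqrt{kS}\Big).$$

*Proof:* Condition on $x=(x_1,\dots,x_k)$, and let $V_i(x)$ be the conditional distances. Until the last step, expectations are taken under $\mu$ given $x$. The outputs are then independent.

*(a) Information.* For $l\le t$, let $\iota_{l,t}$ be the conditional mutual information between $M_t$ and $y_l$ given $y_1,\dots,y_{l-1}$; cf. [13]. It depends only on $x_1,\dots,x_t$. By the chain rule,
$$\sum_{l\le t}\iota_{l,t}\le S. \tag{10}$$

For $x_l\in X_i$, let $\Lambda_l=g(y_l-\mu_i(x_l))/g(y_l-\mu(x_l))$. Then $E\Lambda_l=1$ and $|\ln\Lambda_l|\le\kappa h$. Put
$$\eta_{l,t}=E[\Lambda_l-1\mid y_1,\dots,y_{l-1},M_t].$$
Pinsker's inequality gives
$$E\eta_{l,t}^2\le Ch^2\min\{1,\iota_{l,t}\}. \tag{11}$$

*(b) Segments.* Fix an integer $n\le n_0$, an offset $o\in\{0,\dots,n-1\}$ and an index $i$. Call $l$ a *visit* if $x_l\in X_i$. Cut the time axis just before each visit whose ordinal number equals $o$ modulo $n$. This gives segments $(t_{r-1},t_r]$, $r=1,\dots,R$, with $t_0=0$ and $t_R=k$. The set $Y_r$ of visits in segment $r$ has at most $n$ elements.

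The states $U_r=M_{t_r}$ form a Markov chain under both $\mu$ and $\mu_i$. The ratio of its transition probabilities is
$$\pi_r=E\Big[\prod_{l\in Y_r}\Lambda_l\ \Big|\ U_{r-1},U_r\Big].$$
We show that
$$V_i(x)^2\le2\sum_rE(\pi_r-1)^2, \tag{12}$$
a variant of the subadditivity of Hellinger distance [17].

The likelihood ratio of $(U_0,\dots,U_r)$ is $Z_r=\pi_1\cdots\pi_r$, and $E[\pi_r\mid U_0,\dots,U_{r-1}]=1$. For $Z,\pi\ge0$,
$$\frac1{1+Z\pi}=\frac1{1+Z}-\frac{Z(\pi-1)}{(1+Z)^2}+\frac{Z^2(\pi-1)^2}{(1+Z)^2(1+Z\pi)},$$
and the last term is at most $(\pi-1)^2$. Summing over $r$ gives
$$\frac14E\frac{(Z_R-1)^2}{1+Z_R}=E\frac1{1+Z_R}-\frac12\le\sum_rE(\pi_r-1)^2 .$$
By the Cauchy–Schwarz inequality, $4V_i(x)^2\le(E|Z_R-1|)^2\le2E[(Z_R-1)^2/(1+Z_R)]$. This proves (12).

*(c) One segment.* Telescoping gives
$$\prod_{l\in Y_r}\Lambda_l-1=\sum_{l\in Y_r}\Gamma_l(\Lambda_l-1),\qquad \Gamma_l=\prod_{l'\in Y_r,\ l'<l}\Lambda_{l'}\le e^{\kappa nh}\le e^\kappa .$$
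Both $\Gamma_l$ and $U_{r-1}$ are functions of $y_1,\dots,y_{l-1}$. Hence
$$\pi_r-1=\sum_{l\in Y_r}E[\Gamma_l\,\eta_{l,t_r}\mid U_{r-1},U_r].$$

Let $v(l,t)$ count the times in $[l,t]$ at which the input lies in the same interval $X_i$ as $x_l$. For $l\in Y_r$, the numbers $v(l,t_r)$ are distinct integers in $[1,n]$. Since $\sum_{v\le n}v^{-1/2}\le2\sqrt n$, the Minkowski and Cauchy–Schwarz inequalities yield
$$E(\pi_r-1)^2\le C\sum_{l\in Y_r}\sqrt{n\,v(l,t_r)}\;E\eta_{l,t_r}^2 . \tag{13}$$

*(d) Averaging.* Insert (13) into (12) and sum over $i$. By (10) and (11), the last segments contribute at most $Ch^2n\min\{S,k\}\le Ch^2n_0\sqrt{kS}$.

Every other segment ends at a time $t<k$ such that $t+1$ is a visit. For a given visit, this happens for exactly one of the $n$ offsets. Write $x\sim x'$ if both points lie in the same interval $X_i$. Averaging over offsets gives
$$\sum_iV_i(x)^2\le Ch^2\Big[\sum_{t<k}\sum_{l\le t}\mathbf 1\{x_{t+1}\sim x_l\}\,\mathbf 1\{v(l,t)\le n\}\sqrt{\frac{v(l,t)}n}\;\iota_{l,t}+n_0\sqrt{kS}\Big].$$

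Now average over $n=1,2,4,\ldots\le n_0$. There are at least $\frac12\log_2(2n_0)$ such values, and $\sum_{n\ge v}\sqrt{v/n}\le4$ along powers of two. Therefore
$$\sum_iV_i(x)^2\le Ch^2\Big[\frac1{\log_2(2n_0)}\sum_{t<k}\sum_{l\le t}\mathbf 1\{x_{t+1}\sim x_l\}\,\iota_{l,t}+n_0\sqrt{kS}\Big].$$

Finally, integrate over $x$. Given $x_1,\dots,x_t$, the indicator has mean $1/d$. By (10), the double sum has mean at most $kS/d$. Since $V_i^2\le EV_i(x)^2$, the lemma follows. ∎

It suffices to bound the error below by each term of (5), truncated at one. In what follows, $c_0$ is a sufficiently small constant.

*The smooth terms.* Let $\psi\ne0$ be infinitely differentiable and supported in $(0,1)$, with $0\le\psi\le1$. For $\vartheta$ uniform on $\{0,1\}^d$, put
$$\mu_\vartheta(x)=h\sum_i\vartheta_i\psi(dx-i+1),\qquad h=c_0d^{-\nu}.$$
These functions satisfy Assumption 2 without break points.

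Let $\hat\vartheta_i$ indicate which of the two possibilities is closer to $\hat\mu$ in $L^2(X_i)$. The squared error is at least $ch^2/d$ times the Hamming distance between $\hat\vartheta$ and $\vartheta$. Apply Lemma 4 with $\mu=\mu_\vartheta$ and with $\mu_i$ obtained by flipping $\vartheta_i$. Averaging the two-point testing bound over coordinates (Assouad's argument [18]) gives an average error of at least $ch^2$, provided that $d^{-1}\sum_iV_i^2\le1/4$ for every $\vartheta$.

For the first term, take $d=\lceil k^{1/(2\nu+1)}\rceil$. The Kullback–Leibler divergence between the laws of all data under $\mu$ and $\mu_i$ is at most $Ckh^2/d\le Cc_0^2$. Pinsker's inequality verifies the condition.

For the third term, take $d=\lceil(kS/\ell)^{1/(2\nu+2)}\rceil$ and $n_0=d^{\nu/2}\le1/h$. Then $\log_2(2n_0)\ge c\ell$ and $n_0d\ell\le Cd^{\nu+1}\le C\sqrt{kS}$. Lemma 4 gives
$$d^{-1}\sum_iV_i^2\le Ch^2kS/(d^2\ell)\le Cc_0^2,$$
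so the condition holds again.

For the second term, take $d=16S$. The vector $\hat\vartheta$ takes at most $2^S$ values. By Hoeffding's inequality, $\vartheta$ is within Hamming distance $d/4$ of one of them with probability at most $2^Se^{-d/8}<1/2$. The average error is again at least $ch^2$.

*The jump term.* Put $d=\min\{\lfloor1/\Delta\rfloor,\lceil\sqrt{kS}\rceil\}$. Suppose first that $J\le1$ or $d<16$. Then either $k$ is bounded, or $J<16$ and $\Delta>1/16$. In both cases the truncated last term of (5) is at most a constant times the first.

Otherwise, set
$$w=\frac{kS}{d^2}\ge\frac14,\qquad h=c_0\sqrt{\frac{\log_2(2+w)}{w}},\qquad n_0=(2+w)^{1/4}.$$
For small $c_0$ we have $h\le\min\{1,L\}$ and $n_0\le1/h$. Since $n_0\le C\sqrt w/\log_2(2+w)$, Lemma 4 gives
$$\frac1d\sum_iV_i^2\le\frac{Ch^2w}{\log_2(2+w)}\le\frac1{32}. \tag{14}$$

Let $q=\min\{\lfloor J/2\rfloor,\lfloor d/16\rfloor\}$. Draw a $q$-element set $W\subset\{1,\dots,d\}$ uniformly, and put
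$$\mu_W=h\sum_{i\in W}\mathbf 1_{X_i}.$$
This function has at most $J$ break points, at least $1/d\ge\Delta$ apart.

Let $\hat W$ consist of those $i$ for which the mean of $\hat\mu$ over $X_i$ exceeds $h/2$. Then
$$\|\hat\mu-\mu_W\|_2^2\ge\frac{h^2}{4d}\,|\hat W\triangle W|. \tag{15}$$
If $|\hat W|>2q$, replace $\hat W$ by the empty set. This preserves (15).

Generate $W$ as $W'\cup\{i\}$, where $W'$ is a uniform $(q-1)$-element set and $i$ is uniform outside $W'$. Given $W'$, apply (14) with $\mu=\mu_{W'}$ and $\mu_i=\mu_{W'\cup\{i\}}$. The average of $V_i$ over the at least $d/2$ indices outside $W'$ is at most $1/4$. Under $\mu_{W'}$, the set $\hat W$ is independent of $i$. Hence, under $\mu_W$,
$$P(i\in\hat W)\le\frac{2q}{d-q+1}+\frac14\le\frac12 .$$
Given $W$ and the data, $i$ is uniform in $W$. So $E|W\setminus\hat W|\ge q/2$, and by (15) the average error is at least
$$\frac{qh^2}{8d}\ge c\,\frac{\min\{J,d\}\,d\,\log_2(2+w)}{kS}. \tag{16}$$

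We have $d\asymp\min\{1/\Delta,\sqrt{kS}\}$ and $w\asymp1+kS\Delta^2$. If $J\le d$, then (16) has the order of the last term of (5). If $J>d$, then $J\le\lfloor1/\Delta\rfloor$ forces $d\ge\sqrt{kS}$, and (16) is at least a constant. ∎
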